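\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\K}{\mathbb{K}}

\title{A Polynomial Oracle Lower Bound for Projection-Based\\ Optimal Control Solvers at Polylogarithmic Stage Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton-PIPG method solves set-constrained quadratic programs in optimal control at a cost per iteration that is linear in the horizon $N$. We show that its number of iterations must grow polynomially with $N$ in the worst case, and that the same holds for every method that accesses a constraint set through projections and their derivatives. For each fixed $\delta\in(0,1/3)$, we construct problems of stage dimension $(\log N)^{O(1/\delta)}$ on which every randomized method needs $N^{1/3-\delta}$ rounds of projections to compute the first input to constant accuracy. The method may use unlimited linear algebra, and it knows all the data except one smooth convex set of dimension $O(1/\delta)$. The system matrices and constraint sets are time-invariant, the Hessian is the identity, and the data and inverse Slater margin are polynomially bounded. Every instance satisfies the assumptions under which Newton-PIPG converges quadratically. The proof iterates a hidden table inside a convex program, using a code to keep constraint violations from growing exponentially. Constant stage dimension is not covered.
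\end{abstract}

\section{Introduction}
Fast solvers for optimal control rely on the fact that the dynamics couple only neighboring time points. A Newton system can then be factored in time linear in the horizon \cite{wright,wangboyd}. If the number of iterations were nearly independent of the horizon, the whole problem would be solved in nearly linear time. This paper asks whether a solver based on projections can have such a guarantee.

We consider the following problem.

\noindent\textbf{Problem 1}:
\begin{equation}\label{eq:p1}
\begin{array}{ll}
\underset{z}{\text{minimize}} & \sum_{i=0}^{N-1}\left(\frac12\|z_i\|^2+q_i^\top z_i\right)\\[3pt]
\text{subject to} & s_0=g_0,\quad s_{i+1}=As_i+Bu_i+g_{i+1},\quad 0\le i\le N-2,\\
& y_i=Cu_i+g_i',\quad (s_i,u_i)\in\E,\quad y_i\in\F,\quad 0\le i\le N-1.
\end{array}
\end{equation}
Here $z_i=(s_i,u_i,y_i)$ collects the state, input and output at time $i$, and its length is the \emph{stage dimension}. The matrices $A,B,C$ and the compact convex sets $\E,\F$ do not depend on time.

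Problem 1 is a special case of the problem studied by Luo, Yu, Fazel and A\c{c}\i kme\c{s}e \cite{luo}. Their Newton-PIPG method adds Newton steps to the Proportional-Integral Projected Gradient (PIPG) method \cite{yu}. They prove global convergence, prove local quadratic convergence under a constraint qualification and strict complementarity, and factor each Newton system in time linear in $N$. They do not bound the number of iterations before the quadratic phase begins.

There is reason to hope that a well-designed hybrid would need few iterations. A first-order step passes information only between adjacent stages, whereas one Newton step passes it across the entire horizon. Also, when the stages are small, a cutting-plane method can optimize over any single stage with few oracle calls.

We show that no such design exists. We grant the solver all the data except $\F$, unlimited computation, and random bits. In each round, it obtains the projection onto $\F$, with all derivatives, at up to $N^2$ points. Theorem~\ref{thm:main} states that, for fixed $\delta\in(0,1/3)$ and large $N$, more than
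\[
N^{1/3-\delta}
\]
rounds are needed to find the sign of one entry of $u_0$, although that entry has magnitude at least $1/2$. The stage dimension is at most $(\log N)^{10/\delta}$, so each Newton system can still be factored in nearly linear time. The dimension of $\F$ depends only on $\delta$. The instances satisfy all the assumptions of \cite{luo}.

The instances also have polynomially bounded data and a Slater margin of at least $N^{-O(1)}$. This is the main difficulty. A chain of convex constraints can easily express a sequential computation, but small constraint violations are typically multiplied at each step. A polynomial margin then permits only $O(\log N)$ steps. Our main tool is a convex construction that brings this multiplier close to one and can be applied recursively while the stage dimension grows only additively. If the margin is allowed to shrink by a further factor $2^{-L}$, where $L\le N^{1-3\delta}$, the bound becomes $N^{1/3-\delta}L^{2/3}$.

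\subsection{Related Work}
Lower bounds for first-order methods with affine constraints \cite{ouyangxu} allow the constraint matrix to be used only in matrix-vector products, so they do not apply to methods that factor it. For the primal-dual active set strategy, a semismooth Newton method, Papadopoulos and Hinterm\"uller \cite{papa} prove that the active nodes of a discretized obstacle problem are released only layer by layer. That result concerns one algorithm.

Lower bounds for parallel convex optimization \cite{nemirovski,bubeck,diak} allow arbitrary computation and many queries per round, as we do. They hide a function whose dimension is polynomial in the number of rounds. Applied within one stage of our problem, they give only a polylogarithmic bound.

The closest model is that of Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong}, who optimize over a product of convex sets, given by oracles, subject to known linear equations. They show that the optimal total number of oracle calls is nearly linear in the total dimension. Their lower bound does not exclude polylogarithmically many rounds when all the small sets are queried together. We are not aware of an earlier result that excludes this for problems with optimal control structure and small stages.

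Several ingredients are known. The sequential task is pointer chasing \cite{nisan}, and our probabilistic argument is the usual one for parallel oracle models. Graphs of polynomials serve as nearly disjoint sets, as in \cite{kautz}. The idea of comparing two claimed states of a computation through a low-degree encoding is borrowed from the refereed games of Feige and Kilian \cite{feige}. We also use the convex hull of a union to select a constraint \cite{balas}, and a standard genericity argument \cite{spingarn}.

\subsection{Road Map}
Section~\ref{sec:background} recalls Newton-PIPG and defines the oracle model. Section~\ref{sec:table} stores a table in a convex set so that one projection reveals one entry. Section~\ref{sec:circuits} builds a narrow system of convex constraints that iterates the table. Section~\ref{sec:lower} turns this system into Problem 1 and proves the lower bound. Section~\ref{sec:restrictions} discusses its scope.

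\subsection{Notation}
We write $[W]=\{1,\dots,W\}$. Norms and distances are Euclidean, $p_{(\sigma)}$ is an entry of the vector $p$, and $\log$ is the natural logarithm. The projection onto a closed convex set $\D$ is $\pi_\D$, and its normal cone is $N_\D$. A \emph{smooth body} is a compact convex set with nonempty interior and $C^\infty$ boundary. For a map $f:[W]\to[W]$, its $T$-fold iterate is $f^T$. Constants in $O(\cdot)$ may depend on $\delta$.

\section{Background}\label{sec:background}
Collecting the equations of Problem 1 gives

\noindent\textbf{Problem 2}:
\[
\underset{z}{\text{minimize}}\quad \tfrac12\|z\|^2+q^\top z
\qquad\text{subject to}\quad Hz=g,\quad z\in\D=(\E\times\F)^N,
\]
where $H\in\R^{n_w\times n_z}$ is block bidiagonal. The problem has \emph{Slater margin} $\varrho$ if $\D$ contains a ball of radius $\varrho$ whose center satisfies $Hz=g$.

\subsection{Newton-PIPG}
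For step sizes $\alpha,\beta>0$ with $\alpha(1+\beta\|H\|^2)<1$, the PIPG operator maps $(z,w)$ to
\begin{equation}\label{eq:pipg}
z^+=\pi_\D\big[z-\alpha(z+q+H^\top w)\big],\qquad
w^+=w+\beta\big(H(2z^+-z)-g\big).
\end{equation}
Newton-PIPG computes a Newton step for the fixed-point equation of this operator, using the Jacobian of $\pi_\D$. It accepts the step if the step is not too long and reduces the residual by a fixed factor. Otherwise it applies \eqref{eq:pipg}.

The quadratic convergence theorem of \cite{luo} places conditions on the sets and on the solution. Each set must have a projection with symmetric Jacobian, and may be any set described by smooth convex inequalities with independent active gradients. Smooth bodies qualify. Their projections are gradients of convex functions. A defining function is obtained by composing the gauge about an interior point with a smooth convex function that vanishes on $[0,1/2]$ and increases strictly thereafter.

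For Problem 2, the conditions on the primal-dual solution $(z^\star,w^\star)$ are
\begin{align}
&H^\top w\in\operatorname{span}N_\D(z^\star)\ \Longrightarrow\ w=0,\label{eq:licq}\\
&-(z^\star+q+H^\top w^\star)\in\operatorname{ri}N_\D(z^\star).\label{eq:sc}
\end{align}
These are the extended linear independence constraint qualification (extended LICQ) and strict complementarity.

\subsection{Projection Methods}
\begin{definition}\label{def:method}
A \emph{projection method} is given all the data of Problem 1 except $\F$. In each \emph{round}, it submits at most $N^2$ points. For each point $y$, it receives a reply determined by the germ of $\pi_\F$ at $y$. That is, two sets whose projections agree near $y$ produce the same reply. The queries and the final output may depend arbitrarily on the given data, the earlier replies, and a random seed.
\end{definition}

A reply may thus contain the projection and all its derivatives that exist at $y$. One evaluation of $\pi_\D$ and its Jacobian uses $N$ points. An iteration of Newton-PIPG uses at most two rounds, one at the current point and one at the trial point. The definition also allows line searches, regularization, rescaling, acceleration, and any rule for switching between steps. A method may even solve an auxiliary convex program exactly between rounds.

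\section{A Convex Set that Stores a Table}\label{sec:table}
Fix $\delta\in(0,1/3)$. Throughout, $N$ is sufficiently large in terms of $\delta$, and
\[
W=2N^5,\qquad d=\lceil 40/\delta\rceil,\qquad h=\lceil W^{1/d}\rceil=O(N^{\delta/8}).
\]
A \emph{table} is a map $f:[W]\to[W]$. We store each entry $f(a)$ as a small tilt of a paraboloid near a grid point.

\subsection{Construction of the Set}
Choose distinct points $t_a\in\{0,\dots,h-1\}^d$ for $a\in[W]$, and put $\tau_a=\varepsilon t_a/h$. Let $\chi:\R^{2d}\to[0,1]$ be smooth, equal to one on the ball of radius $1/8$ about the origin, and zero outside the ball of radius $1/4$. For $\xi=(t,\tau)\in\R^{2d}$, define
\begin{equation}\label{eq:phi}
\varphi_f(\xi)=\|\xi\|^2+\sum_{a\in[W]}\chi(t-t_a,\tau)\Big(2\|\tau_{f(a)}\|^2-4\langle\tau_{f(a)},\tau\rangle\Big).
\end{equation}
The summands have disjoint supports, and $\|\tau_a\|\le\varepsilon\sqrt d$. Fix $\varepsilon>0$, depending only on $d$, so small that $\|\tau_a\|<1/8$ and each summand has absolute value at most $1/4$ and Hessian norm at most one. Then $\varphi_f$ is convex, and it remains convex if any summands are omitted.

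For $y=(\mu,\xi,\omega)\in\R^{2d+2}$ with $\mu>0$, let
\[
\Psi_f(y)=\mu\,\varphi_f(\xi/\mu)-\omega,\qquad
\K_f=\{0\}\cup\{y:\mu>0,\ \Psi_f(y)\le0\}.
\]
The function $\Psi_f$ is convex and positively homogeneous, so $\K_f$ is a convex cone. We represent the claim ``$f(a)=b$'' by the vector
\[
\gamma(a,b)=\big(1,\ t_a,\ \tau_b,\ \|t_a\|^2-\|\tau_b\|^2\big).
\]

\begin{lemma}\label{lem:tangent}
For each $a$, we have $\gamma(a,f(a))\in\K_f$. Moreover, there is a linear functional $l_a$ of norm $O(h^2)$ that is nonnegative on $\K_f$ and satisfies
\[
l_a(\gamma(a',b'))=\|t_{a'}-t_a\|^2-\|\tau_{b'}-\tau_{f(a)}\|^2\qquad\text{for all }a',b'.
\]
\end{lemma}
\begin{proof}
Put $b=f(a)$. Near $(t_a,\tau_b)$, we have $\varphi_f(t,\tau)=\|t\|^2-\|\tau\|^2+2\|\tau-\tau_b\|^2$. This proves the first claim and shows that the gradient at that point is $(2t_a,-2\tau_b)$. By convexity,
\[
l_a(\mu,t,\tau,\omega)=\omega-2\langle t_a,t\rangle+2\langle\tau_b,\tau\rangle+\mu\big(\|t_a\|^2-\|\tau_b\|^2\big)
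\]
is nonnegative on $\K_f$. The norm bound and the identity follow from this formula.
\end{proof}

We now replace the cone by a smooth body. Given $\zeta\in(0,1]$, put $\nu=\zeta/4$ and $o=(1,0,1)$. On the half-space $\mu>-\nu$, define
\[
\Phi_1(y)=\Psi_f(y+\nu o),\qquad \Phi_2(y)=-\mu-\nu/2,\qquad \Phi_3(y)=\|y\|^2-4N^2,
\]
and set
\[
\F_f=\Big\{y:\ \mu>-\nu,\ \ \textstyle\sum_{j=1}^3\exp\big(8\Phi_j(y)/\nu\big)\le1\Big\}.
\]

\begin{lemma}\label{lem:body}
The set $\F_f$ is a smooth body. Its points have norm at most $2N$ and distance at most $\zeta$ from $\K_f$. It contains the ball of radius $\zeta/16$ about every $y\in\K_f$ with $\|y\|\le N$.
\end{lemma}
\begin{proof}
On $\F_f$, all three functions $\Phi_j$ are negative. Hence $\F_f$ is a compact convex subset of $\{\mu\ge-\nu/2\}$, its points have norm at most $2N$, and $\F_f+\nu o\subset\K_f$.

For $\|v\|\le1/4$, the bound $\varphi_f(\xi)\le\|\xi\|^2+1/4$ gives
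\[
\Psi_f(o+v)\le\tfrac1{12}+\tfrac5{16}-\tfrac34<-\tfrac14.
\]
Let $y\in\K_f$ with $\|y\|\le N$. Subadditivity and homogeneity give $\Phi_1(y+\nu v)\le-\nu/4$. The same bound holds for $\Phi_2$ and $\Phi_3$. The defining sum at $y+\nu v$ is therefore at most $3\exp(-2)<1$, which proves the last claim. Since this sum is smooth and convex and takes a value below one, its gradient is nonzero wherever it equals one. Thus the boundary is smooth.
\end{proof}

\subsection{Locality of the Projection}
\begin{lemma}\label{lem:local}
For each $y\in\R^{2d+2}$, there is an index $a(y)\in[W]$, independent of $f$, such that the germ of $\pi_{\F_f}$ at $y$ depends on $f$ only through $f(a(y))$.
\end{lemma}
\begin{proof}
If two closed convex sets agree on a neighborhood of the projection of $y$ onto one of them, then their projections agree near $y$. Indeed, projections are continuous, and a local minimizer of the distance over a convex set is a global minimizer. We use this fact three times.

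Let $\F^0$ be the set obtained by omitting all summands in \eqref{eq:phi}, and let $\F^a$ be the set obtained by keeping only the summand $a$. The first is independent of $f$, and the second depends only on $f(a)$. The sets
\[
U_a=\big\{(\mu,\xi,\omega):\ \mu\ge-\nu/2,\ \ \|\xi/(\mu+\nu)-(t_a,0)\|\le1/4\big\}
\]
are closed and pairwise disjoint. The set $\F^a$ agrees with $\F^0$ outside $U_a$, and with $\F_f$ outside $\bigcup_{b\ne a}U_b$.

Let $y^0=\pi_{\F^0}(y)$. If $y^0$ lies in no $U_a$, then $\pi_{\F_f}=\pi_{\F^0}$ near $y$, and any index will do. Otherwise, let $a=a(y)$ be the index with $y^0\in U_a$, and put $y^1=\pi_{\F^a}(y)$. If $y^1\notin U_a$, the fact gives $y^1=y^0\in U_a$, a contradiction. Hence $y^1\in U_a$, so $\F^a$ and $\F_f$ agree near $y^1$. It follows that $\pi_{\F_f}=\pi_{\F^a}$ near $y$.
\end{proof}

\section{Convex Circuits with Bounded Gain}\label{sec:circuits}
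In this section, we build convex constraints whose approximate solutions determine $f^T(1)$ for a large $T$. Set
\[
K=\big\lceil(16\log_2W)^{2/\delta}\big\rceil,\qquad\theta=\frac1{4K},
\]
choose a prime $Q$ with $4K\log_2W\le Q\le16K\log_2W$, and put $k=Q^2$. Then $k\le K^{2+\delta}$.

There are at least $2^{\theta Q}\ge W$ polynomials of degree at most $\theta Q$ over the integers modulo $Q$. Assign a different one to each $a\in[W]$. Let $S_a\subset[k]$ be its graph, and let the \emph{codeword} $e(a)\in\{0,1\}^k$ be the indicator vector of $S_a$. Then $|S_a|=Q$ and
\[
\rho(a,a'):=|S_a\cap S_{a'}|/Q\le\theta\qquad\text{for }a\ne a'.
\]
For $p\in\R^k$, define its mass and its error relative to $a$ by
\[
m(p)=\frac1Q\sum_{\sigma\in[k]}p_{(\sigma)},\qquad
\Delta_a(p)=\frac1Q\sum_{\sigma\notin S_a}|p_{(\sigma)}|.
\]
Both functions are $1$-Lipschitz, and $\Delta_a$ is a seminorm. If $p=\sum_{a'}\lambda_{a'}e(a')$ with $\lambda\ge0$, then $m(p)=\sum_{a'}\lambda_{a'}$ and
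\begin{equation}\label{eq:mixture}
\tfrac12\sum_{a'\ne a}\lambda_{a'}\ \le\ \Delta_a(p)=\sum_{a'}\lambda_{a'}\big(1-\rho(a,a')\big)\ \le\ \sum_{a'\ne a}\lambda_{a'}.
\end{equation}

\subsection{Gates and Circuits}
A \emph{gate} constrains its ports to a polyhedron. We use three kinds, none of which depends on $f$. All inputs and outputs lie in $\R^k$.
\begin{itemize}
\item A \emph{lookup} has input $p$, output $p'$, and a further port $y\in\R^{2d+2}$ called its \emph{probe}. Its polyhedron is the cone generated by the vectors $(e(a),e(b),\gamma(a,b))$ for all $a,b\in[W]$.
\item A \emph{split} has input $p$ and outputs $p_1,\dots,p_k$. Its polyhedron is the cone generated by the vectors $\big(e(a),\ e(a)_{(1)}e(a),\dots,e(a)_{(k)}e(a)\big)$ for $a\in[W]$.
\item A \emph{merge} has inputs $p_1',\dots,p_k'$ and output $p'$. Its polyhedron is the subspace $p'=Q^{-1}\sum_\sigma p_\sigma'$.
\end{itemize}
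A \emph{circuit} is a sequence of gates with one external input wire $p$ and one external output wire $p'$. Every other wire joins one output to one input of a later gate. The \emph{size} is the number of gates. The \emph{width} is the largest number of wires in use before the first gate, between two consecutive gates, or after the last gate.

An \emph{$\eta$-run} for $f$ assigns vectors to the wires and probes so that the port vector of each gate is within distance $\eta$ of its polyhedron, and each probe is within distance $\eta$ of $\K_f$.

\begin{definition}
A circuit has \emph{type} $(T,\Lambda,E)$ if the following hold for every table $f$.
\begin{enumerate}
\item For each $a$, there is a $0$-run with $p=e(a)$ and $p'=e(f^T(a))$ in which each wire is zero or a codeword, and each probe is zero or of the form $\gamma(a',f(a'))$. We call it the \emph{intended run}.
\item For every $\eta\ge0$, every $\eta$-run, and all $a,b\in[W]$,
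\begin{align}
|m(p')-m(p)|&\le E\eta,\label{eq:t1}\\
\Delta_b(p')&\le m(p)+E\eta,\label{eq:t2}\\
\Delta_{f^T(a)}(p')&\le\Lambda\,\Delta_a(p)+E\eta.\label{eq:t3}
\end{align}
\end{enumerate}
We call $\Lambda$ the \emph{gain}. A type remains valid when $\Lambda$ or $E$ is increased.
\end{definition}

\begin{lemma}\label{lem:lookup}
A single lookup has type $(1,\Lambda_0,3\Lambda_0)$ for some $\Lambda_0$ with $2\le\Lambda_0=O(N^{\delta/2})$.
\end{lemma}
\begin{proof}
The intended run is $(e(a),e(f(a)),\gamma(a,f(a)))$. Given an $\eta$-run, let
\[
(\hat p,\hat p',\hat y)=\sum_{a',b'}\lambda_{a'b'}\big(e(a'),e(b'),\gamma(a',b')\big),\qquad\lambda\ge0,
\]
be within $\eta$ of its port vector. Since $\Delta_b(\hat p')\le m(\hat p')=m(\hat p)$, inequalities \eqref{eq:t1} and \eqref{eq:t2} hold with $E=2$.

The point $\hat y$ is within $2\eta$ of $\K_f$, so $l_a(\hat y)\ge-2\eta\|l_a\|$. Lemma~\ref{lem:tangent} and \eqref{eq:mixture} give
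\begin{align*}
\frac{\varepsilon^2}{h^2}\,\Delta_{f(a)}(\hat p')
&\le\sum\lambda_{a'b'}\|\tau_{b'}-\tau_{f(a)}\|^2\\
&\le\sum\lambda_{a'b'}\|t_{a'}-t_a\|^2+2\eta\|l_a\|
\le2dh^2\Delta_a(\hat p)+2\eta\|l_a\|.
\end{align*}
Thus $\Delta_{f(a)}(\hat p')\le\Lambda_0(\Delta_a(\hat p)+\eta)$ with $\Lambda_0=O(h^4)=O(N^{\delta/2})$. Passing from $(\hat p,\hat p')$ to $(p,p')$ adds at most $(\Lambda_0+1)\eta$.
\end{proof}

\begin{lemma}\label{lem:series}
If a circuit has type $(T,\Lambda,E)$ with $\Lambda\ge1$, then $j$ copies in series have type $(jT,\Lambda^j,j\Lambda^jE)$ and the same width.
\end{lemma}
\begin{proof}
Concatenate the intended runs, and iterate \eqref{eq:t1} and \eqref{eq:t3}. For \eqref{eq:t2}, apply \eqref{eq:t2} to the last copy and \eqref{eq:t1} to the others.
\end{proof}

\subsection{Reduction of the Gain}
The gain in Lemma~\ref{lem:series} grows exponentially with $j$. The next lemma, the central step of the proof, removes this growth. It routes the codeword $e(a)$ through the copies of a circuit indexed by $S_a$. Any other codeword meets at most a fraction $\theta$ of those copies, and only there can its error be amplified.

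\begin{lemma}\label{lem:reduce}
Let a circuit have type $(T,\Lambda,E)$ with $1\le\Lambda\le E$. Form a new circuit from a split, then $k$ copies of the given circuit placed one after another, and then a merge. Copy $\sigma$ has input $p_\sigma$ and output $p_\sigma'$. The new circuit has type
\[
(T,\ 1+\theta\Lambda,\ 5QE),
\]
and its width exceeds that of the given circuit by at most $k$.
\end{lemma}
\begin{proof}
Exactly $k-1$ wires bypass each copy, which gives the width. For input $e(a)$, use the intended run in the copies $\sigma\in S_a$ and the zero run in the others. The merge returns $e(f^T(a))$ because $|S_a|=Q$.

Consider an $\eta$-run. Choose $\lambda\ge0$ such that the ports of the split are within $\eta$ of
\[
\hat p=\sum_{a'}\lambda_{a'}e(a'),\qquad
\hat p_\sigma=\sum_{a':\,\sigma\in S_{a'}}\lambda_{a'}e(a').
\]
Since $k/Q=Q$, the merge gives, for every $b$,
\begin{equation}\label{eq:merge}
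\Big|m(p')-\frac1Q\sum_\sigma m(p_\sigma')\Big|\le(1+Q)\eta,\qquad
\Delta_b(p')\le\frac1Q\sum_\sigma\Delta_b(p_\sigma')+(1+Q)\eta.
\end{equation}
Also, $Q^{-1}\sum_\sigma m(\hat p_\sigma)=m(\hat p)$. Applying \eqref{eq:t1} or \eqref{eq:t2} to every copy therefore proves the same inequality for the new circuit, with error constant $2+2Q+QE\le5QE$.

For \eqref{eq:t3}, fix $a$ and put $b=f^T(a)$. In \eqref{eq:merge}, apply \eqref{eq:t3} to the copies $\sigma\in S_a$ and \eqref{eq:t2} to the others. This yields
\[
\Delta_b(p')\le\frac\Lambda Q\sum_{\sigma\in S_a}\Delta_a(\hat p_\sigma)+\frac1Q\sum_{\sigma\notin S_a}m(\hat p_\sigma)+(1+Q+QE+Q\Lambda)\eta.
\]
By \eqref{eq:mixture}, the first two terms together equal
\[
\sum_{a'}\lambda_{a'}\big(\Lambda\rho(a,a')+1\big)\big(1-\rho(a,a')\big).
\]
The term $a'=a$ vanishes, and all other terms have $\rho(a,a')\le\theta$. The sum is thus at most
\[
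(1+\theta\Lambda)\Delta_a(\hat p)\le(1+\theta\Lambda)\big(\Delta_a(p)+\eta\big).
\]
The total error constant is $2+Q+QE+Q\Lambda+\theta\Lambda\le5QE$.
\end{proof}

\subsection{The Recursive Construction}
We now alternate the last two lemmas. Each alternation multiplies the number of table steps by $K$ and the size by about $K^3$. It increases the width only additively.

\begin{theorem}\label{thm:circuit}
For every integer $L$ with $1\le L\le N^{1-3\delta}$, there is a circuit of size at most $N-2$, width $O(k\log N)$, and type $(T,2^L,2^LN^2)$, where
\[
N^{1/3-\delta}L^{2/3}<T\le N.
\]
\end{theorem}
\begin{proof}
Start with a lookup and apply Lemma~\ref{lem:reduce} a total of $r=\lceil\log_K\Lambda_0\rceil$ times. The resulting gain is at most $\theta^r\Lambda_0+(1-\theta)^{-1}\le2$. Since $5Q\le k$, the circuit has type $(1,2,3\Lambda_0k^r)$.

Given a circuit of type $(T',2,E)$ with $E\ge2$, apply Lemma~\ref{lem:reduce} once and put $K$ copies of the result in series. Since $(1+2\theta)^K\le2$ and $10Q\le k$, we obtain type $(KT',2,KkE)$. Perform this operation $\ell$ times, where $\ell$ is the least integer with
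\[
K^\ell>X:=(N/L)^{1/3}N^{-\delta}\ge1.
\]
Finally, put $L$ copies in series. The result has type $(T,2^L,2^L\Lambda_0Z)$, where
\[
T=LK^\ell>N^{1/3-\delta}L^{2/3},\qquad Z=3Lk^r(Kk)^\ell.
\]

The quantity ``size plus two'' starts at three. Lemma~\ref{lem:reduce} multiplies it by at most $k$, and Lemma~\ref{lem:series} by at most $j$. It is therefore at most $Z$. Using $k\le K^{2+\delta}$, $K^r\le K\Lambda_0$ and $K^\ell\le KX$, we find
\[
Z\le3L(K\Lambda_0)^3(KX)^{3+\delta}\le3K^7\Lambda_0^3N^{1-8\delta/3}\le N.
\]
The last step holds because $K$ is polylogarithmic and $\Lambda_0^3=O(N^{3\delta/2})$. Hence $T\le N$, $\Lambda_0Z\le N^2$, and $r+\ell=O(\log N)$. The width is at most $1+k(r+\ell)$.
\end{proof}

\section{Lower Bound for Projection Methods}\label{sec:lower}
Fix the circuit of Theorem~\ref{thm:circuit}, and set
\[
\eta=2^{-L}N^{-3},\qquad\zeta=2^{-L}N^{-8}.
\]
We add two gates joined by a scalar wire $v$. The \emph{source} comes first and has outputs $(p,v)\in\{e(1)\}\times\R$. The \emph{sink} comes last, and its inputs $(p',v)$ are constrained to the cone generated by $(e(b),(-1)^b)$, $b\in[W]$. The intended run extends to these gates with $v=(-1)^{f^T(1)}$.

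\begin{lemma}\label{lem:sign}
Every $\eta$-run of the extended circuit satisfies $(-1)^{f^T(1)}v\ge1/2$.
\end{lemma}
\begin{proof}
Put $b=f^T(1)$. The source gives $m(p)\ge1-\eta$ and $\Delta_1(p)\le\eta$. By \eqref{eq:t1} and \eqref{eq:t3}, we have $m(p')\ge1-2/N$ and $\Delta_b(p')\le2/N$. Let $\sum_{b'}\lambda_{b'}(e(b'),(-1)^{b'})$, with $\lambda\ge0$, be within $\eta$ of $(p',v)$. Then $\sum_{b'}\lambda_{b'}\ge1-3/N$, and \eqref{eq:mixture} gives $\sum_{b'\ne b}\lambda_{b'}\le6/N$. Therefore $(-1)^bv\ge1-15/N-\eta\ge1/2$.
\end{proof}

\subsection{A Time-Invariant Realization}
We execute one gate per time step. The state holds the wires in use, together with a clock that selects the gate.

Append gates without ports until there are $N$ gates, numbered $0,\dots,N-1$. Give each wire a block of coordinates in $\R^n$, which it keeps from its creation until it is read. Blocks are reused afterwards. Reserve the first coordinate for $v$ and the last $2d+2$ coordinates for probes. By the width bound, $n=O(k^2\log N)$ suffices.

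Let $\G_i$ be the set of pairs $(x,u)\in\R^n\times\R^n$ of norm at most $N$ that satisfy two conditions. First, the ports of gate $i$ lie in its polyhedron, where inputs are read from $x$, and outputs and the probe are read from $u$. Second, every wire that bypasses gate $i$ has the same value in $x$ and $u$. These sets are compact, convex, and independent of $f$.

Let $\Theta$ be the planar rotation through $2\pi/N$, let $c_i=\Theta^i(1,0)$, and put
\[
\G=\operatorname{conv}\bigcup_{i=0}^{N-1}\{c_i\}\times\G_i.
\]
Smooth bodies are dense among compact convex sets in the Hausdorff metric \cite[Section 3.4]{schneider}. We can therefore choose a smooth body $\E$ that contains the $\zeta/16$-neighborhood of $\G$ and lies in its $\zeta$-neighborhood.

Take the state $s=(c,x)\in\R^2\times\R^n$ and the matrices
\[
A=\begin{pmatrix}\Theta&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\I\end{pmatrix}.
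\]
Let $C$ select the probe coordinates, and take $\F=\F_f$. Let $\bar g$ be the right-hand side with $g_0=(c_0,0)$ and all other blocks zero.

\begin{lemma}\label{lem:realize}
The matrix $H$ has full row rank, and its singular values lie in $[1/N,3]$. If $\|g-\bar g\|\le\zeta/(32N)$, then for every table $f$ the problem has Slater margin $\zeta/32$, and every feasible point satisfies
\[
(-1)^{f^T(1)}(u_0)_{(1)}\ge1/2.
\]
\end{lemma}
\begin{proof}
The matrices $[A\ B]$ and $C$ have norm one, so $\|H\|\le3$. For any right-hand side, we may set $u=0$ and solve for $s$ and $y$. Since $\|A\|=1$, this defines a right inverse of $H$ with norm at most $N$.

Write the intended run into the vectors $u_i$, with zeros in the unused coordinates, and solve $H\bar z=\bar g$ for the states and outputs. Each pair $(x_i,u_i)$ has norm $O(\sqrt n+h^2)\le N$, so it lies in $\G_i$. Each $y_i$ lies in $\K_f$. By Lemma~\ref{lem:body} and the choice of $\E$, the set $\D$ contains the ball of radius $\zeta/16$ about $\bar z$. The right inverse gives a solution of $Hz=g$ within $\zeta/32$ of $\bar z$. This proves the margin.

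Now let $z$ be feasible. Its clock at time $i$ is within $\zeta$ of $c_i$. The point $(s_i,u_i)$ is within $\zeta$ of a convex combination $\sum_j\lambda_j(c_j,\psi_j)$ with $\psi_j\in\G_j$. For $j\ne i$, we have $1-\langle c_i,c_j\rangle\ge2\sin^2(\pi/N)\ge8/N^2$. Hence
\[
\frac8{N^2}(1-\lambda_i)\le\Big\langle c_i,\ c_i-\sum_j\lambda_jc_j\Big\rangle\le2\zeta.
\]
It follows that $(x_i,u_i)$ is within $\zeta+2N(1-\lambda_i)\le N^3\zeta$ of $\G_i$.

Assign to each wire and probe its value in $u_j$, where $j$ is the gate that creates it. Across one gate, the vector of bypassing wires changes by at most $2N^3\zeta$. From $u_j$ to $x_{j+1}$, the change is at most $\zeta$. Summing over at most $N$ steps, the assigned port vector of each gate is within
\[
N^3\zeta+N(2N^3+1)\zeta\le\eta
\]
of its polyhedron. Each probe $Cu_i=y_i-g_i'$ is within $2\zeta\le\eta$ of $\K_f$. The assignment is therefore an $\eta$-run with $v=(u_0)_{(1)}$, and Lemma~\ref{lem:sign} applies.
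\end{proof}

\subsection{Extended LICQ and Strict Complementarity}
\begin{lemma}\label{lem:generic}
There is one pair $(q,g)$, with $\|q\|\le1$ and $\|g-\bar g\|\le\zeta/(32N)$, for which \eqref{eq:licq} and \eqref{eq:sc} hold for every table $f$.
\end{lemma}
\begin{proof}
For each of the $2N$ factors of $\D$, choose either its interior or its boundary. The product is a smooth manifold $\mathcal M$, whose codimension $b$ is the number of boundaries chosen. At $z\in\mathcal M$, its normal space is $\operatorname{span}N_\D(z)$. There are finitely many such manifolds over all tables.

By Sard's theorem, almost every $g$ is a regular value of every restriction $H|_{\mathcal M}$. Fix such a $g$ in the stated ball. At each feasible point, $H$ maps the tangent space of $\mathcal M$ onto $\R^{n_w}$, which is \eqref{eq:licq}. Each nonempty set $\mathcal M\cap\{Hz=g\}$ is a manifold of dimension $n_z-n_w-b$.

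Multipliers exist by Slater's condition. If \eqref{eq:sc} fails at $z^\star\in\mathcal M$, then the multiplier of some active factor $j_0$ is zero. Let $\mathbf n_j(z)$ denote the unit normals of the $b$ active factors. Then $q$ lies in the image of the smooth map
\[
(z,w,\lambda)\longmapsto-z-H^\top w-\sum_{j\ne j_0}\lambda_j\mathbf n_j(z),
\qquad z\in\mathcal M\cap\{Hz=g\}.
\]
The domain has dimension $n_z-1$, so the image is a null set in $\R^{n_z}$. Choose $q$ outside these finitely many null sets.
\end{proof}

\subsection{The Number of Rounds}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/3)$. For every sufficiently large $N$ and every integer $1\le L\le N^{1-3\delta}$, there is a finite family of instances of Problem 1, differing only in $\F$, with the following properties.
\begin{enumerate}
\item The stage dimension is at most $(\log N)^{10/\delta}$, and $\F$ has dimension $2\lceil40/\delta\rceil+2$. Both $\E$ and $\F$ are smooth bodies in the ball of radius $2N$ about the origin.
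\item The singular values of $H$ lie in $[1/N,3]$, the data satisfy $\|q\|\le1$ and $\|g\|\le2$, and the Slater margin is at least $2^{-L}N^{-9}$.
\item The solution satisfies the extended LICQ and strict complementarity.
\item For every projection method that uses at most $N^{1/3-\delta}L^{2/3}$ rounds, there is an instance on which its output $\hat u$ satisfies
\[
\Pr\Big[\|\hat u-u_0^\star\|<\tfrac12\Big]\le\frac12+\frac1N.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take the instances constructed above, one for each table. The stage dimension is $O(k^2\log N)=O((\log N)^{8/\delta+5})$, and $8/\delta+5<10/\delta$. The remaining claims in items 1--3 follow from Lemmas~\ref{lem:body}, \ref{lem:realize} and \ref{lem:generic}.

For item 4, let $a_0=1$, and draw $a_1,\dots,a_T$ independently and uniformly from $[W]$. Let $f_0$ be the constant table with value one. Obtain $f_j$ from $f_{j-1}$ by resetting its value at $a_{j-1}$ to $a_j$, and let $f=f_T$. Except with probability at most $T^2/W$, the indices $a_0,\dots,a_{T-1}$ are distinct. In that case, $f^T(1)=a_T$.

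The method uses at most $T-1$ rounds. Fix its seed, and consider an auxiliary execution in which round $j$ is answered using the table $f_j$. The queries of round $j$ then depend only on $a_1,\dots,a_{j-1}$. Call the round \emph{lucky} if one of its points $y$ has $a(y)\in\{a_j,\dots,a_{T-1}\}$, where $a(y)$ is given by Lemma~\ref{lem:local}. By independence, some round is lucky with probability at most $T^2N^2/W$.

The tables $f_j$ and $f$ agree outside $\{a_j,\dots,a_{T-1}\}$. If no round is lucky, Lemma~\ref{lem:local} and induction on $j$ show that the auxiliary execution is also the execution on $\F_f$.

The auxiliary output is independent of $a_T$. Since $W$ is even, its first entry has sign $(-1)^{a_T}$ with probability at most $1/2$. By Lemma~\ref{lem:sign}, an output with error below $1/2$ must have first entry of sign $(-1)^{f^T(1)}$. The probability of success is therefore at most
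\[
\frac12+\frac{T^2(N^2+1)}W\le\frac12+\frac1N.
\]
Averaging over the seed and then fixing a suitable table completes the proof.
\end{proof}

\begin{corollary}\label{cor:npipg}
Consider the family in Theorem~\ref{thm:main} with $L=1$. Fix the parameters and starting point of Newton-PIPG, and let $j\le\frac12N^{1/3-\delta}$. On some instance, its $j$-th iterate satisfies $\|z^j-z^\star\|\ge1/2$.
\end{corollary}
\begin{proof}
The first $j$ iterations form a deterministic projection method with at most $2j$ rounds.
\end{proof}

The theorem also limits bounds that trade dependence on the horizon for dependence on the stage dimension.

\begin{corollary}
Let $F$ be nondecreasing and let $\kappa$ be a constant. Suppose that a projection method uses at most $F(n)(\log N)^\kappa$ rounds at stage dimension $n$. Suppose also that, with probability at least $2/3$, it computes $u_0^\star$ with error below $1/2$ on every instance satisfying items 1--3 of Theorem~\ref{thm:main} with $\delta=1/6$ and $L=1$. Then $F(n)\ge\exp(n^{1/61})$ for all large $n$.
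\end{corollary}
\begin{proof}
Take $N=\lfloor\exp(n^{1/60})\rfloor$. The theorem gives $F(n)(\log N)^\kappa>N^{1/6}$.
\end{proof}

\section{Restrictions and Relaxation}\label{sec:restrictions}
For $L=1$, the lower bound cannot be made superpolynomial, because PIPG alone solves such instances in polynomially many steps. The argument is standard.

\begin{proposition}\label{prop:upper}
Under items 1 and 2 of Theorem~\ref{thm:main} with $L=1$, the average of $N^{O(1)}$ PIPG iterates, started at zero with $\alpha=\beta=1/4$, is within $1/4$ of $z^\star$.
\end{proposition}
\begin{proof}
The objective has absolute value $O(N^3)$ on $\D$. The point $z^\star$ minimizes the Lagrangian over $\D$. Comparing it with the points of the Slater ball gives $\|H^\top w^\star\|=O(N^{12})$, and hence $\|w^\star\|=O(N^{13})$.

Write $v^j=(z^j,w^j)$, and let
\[
M=\begin{pmatrix}3I&-H^\top\\-H&4I\end{pmatrix},
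\]
which is positive definite. Iteration \eqref{eq:pipg} states that $M(v^j-v^{j+1})$ belongs to the value at $v^{j+1}$ of the operator
\[
(z,w)\mapsto\big(z+q+H^\top w+N_\D(z),\ g-Hz\big).
\]
Monotonicity of the normal cone gives
\[
2\|z^{j+1}-z^\star\|^2\le2\langle v^j-v^{j+1},M(v^{j+1}-v^\star)\rangle
\le\|v^j-v^\star\|_M^2-\|v^{j+1}-v^\star\|_M^2,
\]
where $\|v\|_M^2=v^\top Mv$. After summation, the average of $J$ iterates has error $O(N^{13}/\sqrt J)$.
\end{proof}

The worst-case number of rounds on this class is thus $N^{\Theta(1)}$. We do not determine the best exponent. Path-following with numerically computed barriers, as discussed in \cite[Section 1.2]{dong}, indicates that it is at most $1/2$. Our value $1/3$ arises because Lemma~\ref{lem:reduce} uses about $\theta^{-2}$ copies to permit about $\theta^{-1}$ sequential steps.

Theorem~\ref{thm:main} has three further restrictions. First, it is an oracle bound. It gives no lower bound when every set is an explicitly described box, ball or second-order cone. Our known set $\E$ is also complicated, although the method may use it at no cost.

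Second, the stage dimension grows with $N$, and the theorem is asymptotic. The state must hold both the codewords and the wires that bypass each level of the recursion. The result does not predict performance at the sizes tested in \cite{luo}.

Third, Lemma~\ref{lem:generic} makes $q$ and $g$ time-varying. This perturbation can be arbitrarily small, and it is needed only for item 3. Items 1, 2 and 4 also hold for $q=0$ and $g=\bar g$. The problem is then entirely time-invariant apart from its initial condition.

\section{Conclusion and Future Work}
We have shown that fast factorizations and local quadratic convergence cannot give a projection method a nearly horizon-independent iteration count. For polynomially conditioned problems with polylogarithmic stage dimension, one smooth constraint set of fixed dimension, given by an oracle, forces $N^{1/3-\delta}$ rounds.

This paper leaves open the optimal exponent and the number of rounds needed at constant stage dimension. A superpolylogarithmic lower bound in the latter case would require a way to control the gain without the extra wires of Lemma~\ref{lem:reduce}.

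\begin{thebibliography}{99}
\bibitem{balas} E. Balas, \emph{Disjunctive programming: Properties of the convex hull of feasible points}, Discrete Appl. Math., 89 (1998), pp. 3--44.

\bibitem{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, \emph{Complexity of highly parallel non-smooth convex optimization}, in Advances in Neural Information Processing Systems, 2019.

\bibitem{diak} J. Diakonikolas and C. Guzm\'an, \emph{Lower bounds for parallel and randomized convex optimization}, J. Mach. Learn. Res., 21 (2020), pp. 1--31.

\bibitem{dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, \emph{Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity}, arXiv:2208.03811, 2022.

\bibitem{feige} U. Feige and J. Kilian, \emph{Making games short}, in Proceedings of the 29th ACM Symposium on Theory of Computing, 1997, pp. 506--516.

\bibitem{kautz} W. H. Kautz and R. C. Singleton, \emph{Nonrandom binary superimposed codes}, IEEE Trans. Inform. Theory, 10 (1964), pp. 363--377.

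\bibitem{luo} D. Luo, Y. Yu, M. Fazel, and B. A\c{c}\i kme\c{s}e, \emph{Newton-PIPG: A fast hybrid algorithm for quadratic programs in optimal control}, arXiv:2503.22131, 2025.

\bibitem{nemirovski} A. Nemirovski, \emph{On parallel complexity of nonsmooth convex optimization}, J. Complexity, 10 (1994), pp. 451--463.

\bibitem{nisan} N. Nisan and A. Wigderson, \emph{Rounds in communication complexity revisited}, SIAM J. Comput., 22 (1993), pp. 211--219.

\bibitem{ouyangxu} Y. Ouyang and Y. Xu, \emph{Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Math. Program., 185 (2021), pp. 1--35.

\bibitem{papa} I. P. A. Papadopoulos and M. Hinterm\"uller, \emph{Mesh-dependent iteration count growth in primal-dual active set strategies}, arXiv:2607.26622, 2026.

\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

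\bibitem{spingarn} J. E. Spingarn and R. T. Rockafellar, \emph{The generic nature of optimality conditions in nonlinear programming}, Math. Oper. Res., 4 (1979), pp. 425--430.

\bibitem{wangboyd} Y. Wang and S. Boyd, \emph{Fast model predictive control using online optimization}, IEEE Trans. Control Syst. Technol., 18 (2010), pp. 267--278.

\bibitem{wright} S. J. Wright, \emph{Interior point methods for optimal control of discrete time systems}, J. Optim. Theory Appl., 77 (1993), pp. 161--187.

\bibitem{yu} Y. Yu, P. Elango, B. A\c{c}\i kme\c{s}e, and U. Topcu, \emph{Extrapolated proportional-integral projected gradient method for conic optimization}, IEEE Control Syst. Lett., 7 (2022), pp. 73--78.
\end{thebibliography}
\end{document}
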